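\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{conj}{Conjecture}[section]
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\bD}{\mathbf{D}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Bounds for the First Six Steklov Eigenvalues of Planar Domains With Prescribed Outer and Inner Perimeter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $1\le k\le 6$ we determine the supremum of the $k$-th nontrivial Steklov eigenvalue among smooth bounded planar domains with given outer perimeter and given total perimeter of the holes, the number of holes being free. The answer interpolates between the Hersch--Payne--Schiffer bound $2\pi k$ and the universal bound $8\pi k$. For $k\ge7$ we determine the supremum only up to a factor less than $7/6$. We also find the supremum of the first eigenvalue among domains with exactly one hole and with both perimeters given. The upper bounds come from one inequality for surfaces of genus zero, which involves the length of each boundary curve.
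\end{abstract}

\section{Introduction}

The isoperimetric theorems of Faber, Krahn, Szeg\H{o} and Weinberger single out the disk as the extremal domain for the lowest Dirichlet and Neumann frequencies, whatever the topology of its competitors. For the Steklov problem with a perimeter constraint, holes change the answer. This paper is about how much can be gained from holes of a given perimeter.

Let $\Omega$ be a smooth, bounded, connected planar domain, or a compact connected Riemannian surface with smooth boundary. The Steklov problem
\begin{equation}
\Delta u=0 \ \text{ in }\Omega,\qquad \partial_n u=\sigma u\ \text{ on }\partial\Omega
\end{equation}
has eigenvalues $0=\sigma_0<\sigma_1\le\sigma_2\le\cdots$ and eigenfunctions $\phi_0,\phi_1,\dots$, and
\begin{equation}\label{ray}
\sigma_k(\Omega)=\min\left\{\frac{\int_\Omega|\nabla u|^2}{\int_{\partial\Omega}u^2}\ :\ u\in H^1(\Omega),\ \int_{\partial\Omega}u\phi_i=0\text{ for }0\le i<k\right\}.
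\end{equation}

For simply connected domains, Weinstock \cite{W} proved that $\sigma_1|\partial\Omega|\le2\pi$. Hersch, Payne and Schiffer \cite{HPS} extended this to $\sigma_k|\partial\Omega|\le2\pi k$, which is sharp \cite{GP10}. When any number of holes is allowed, the sharp bound is $8\pi k$. This was shown by Girouard, Karpukhin and Lagac\'e \cite{GKL}, after work of Kokarev \cite{K} for $k=1$, and it rests on the theorem of Karpukhin, Nadirashvili, Penskoi and Polterovich \cite{KNPP} for the Laplacian on the sphere. For surfaces homeomorphic to an annulus, Fraser and Schoen \cite{FS16} proved that the critical catenoid maximizes $\sigma_1|\partial\Omega|$.

Our starting point is the work of Rodriguez Qui\~nones \cite{RQ}. It shows that for each $\epsilon\in(0,1)$ the annulus $\{\epsilon<|z|<1\}$ is critical for $\sigma_1$ among unit disks with one hole of perimeter $2\pi\epsilon$, and it asks for a global result. The concentric position is the best one for a round hole \cite{F}. However, the conjecture from \cite{GP17} recalled in \cite{RQ}, that a round annulus maximizes $\sigma_1|\partial\Omega|$ among doubly connected domains, is known to be false, since oscillating boundaries can imitate the critical catenoid \cite{BN,KL}. This leaves the global problem with the constraint of \cite{RQ}: how large can the eigenvalues be when the outer and inner perimeters are prescribed separately? For $\sigma_1$ on Riemannian annuli, the answer is known for rotationally symmetric metrics and for large conformal modulus \cite{FS11,FTY}.

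We solve this problem for $\sigma_1$ with one hole, and for $\sigma_1,\dots,\sigma_6$ with arbitrarily many holes. The answers involve an increasing homeomorphism $\Phi:[0,1]\to[0,4]$, defined for $0<p<1$ by
\begin{equation}\label{Phi}
\Phi(p)=2(1-\tanh t_p),\qquad\text{where}\qquad t_p+\sinh t_p\cosh t_p=\frac1p-\artanh p .
\end{equation}
Put
\begin{equation}\label{N}
N=N(k)=k+\left\lfloor\frac{k-1}{6}\right\rfloor ,
\end{equation}
so that $N=k$ for $k\le6$ and $N<7k/6$ always. We prove (Theorem \ref{main}) that on an orientable surface of genus zero whose boundary curves have lengths $L_1,\dots,L_b$, each ratio $\sigma_kL_j/(2\pi N)$ is at most $1$, and
\begin{equation}\label{master}
\sum_{j=1}^b\Phi\left(\frac{\sigma_kL_j}{2\pi N}\right)\le4 .
\end{equation}
Now consider smooth planar domains with outer perimeter $2\pi$ whose holes have total perimeter $2\pi\epsilon$, where $\epsilon>0$ is arbitrary.
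\begin{itemize}
\item If the number of holes is free and $1\le k\le6$, the supremum of $\sigma_k$ is $kP$, where $\Phi(P)+\epsilon P=4$ (Theorem \ref{many}).
\item If there is exactly one hole, the supremum of $\sigma_1$ is the root $p$ of $\Phi(p)+\Phi(\epsilon p)=4$, even if the outer boundary is required to be a circle (Theorem \ref{one}).
\end{itemize}
We do not obtain the exact value for $k\ge7$. There we show that the supremum in the first problem lies between $kP$ and $N(k)P$.

The proof follows Hersch's idea \cite{H} of using the components of a map as test functions. Our maps come from polynomial curves in a complex quadric, which are sent to $\Sp^6$ by octonion multiplication and then pushed outwards near the boundary with the profile of a catenoid.

Section 2 collects the conformal and topological tools. Section 3 proves \eqref{master} and then treats the two planar problems. Section 4 gives numerical values and a conjecture.

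\section{Conformal and Topological Tools}

We begin with two classical theorems.

\begin{defn}
For $b\ge1$, let $\mathcal C$ be the manifold of ordered tuples $\bD=(D_1,\dots,D_b)$ of pairwise disjoint closed round disks in $\hat\C$. We write $\Omega_\bD=\hat\C\setminus\bigcup_j D_j$.
\end{defn}

\begin{thm}[Koebe]\label{koebe}
A compact, connected, orientable Riemannian surface of genus zero with $b$ smooth boundary curves is conformally diffeomorphic to $\overline{\Omega}_\bD$ for some $\bD\in\mathcal C$.
\end{thm}

\begin{thm}[Ahlfors--Bers \cite{AB}, see also \cite{AIM}]\label{ab}
Fix $\kappa<1$. For each measurable $\nu$ with $|\nu|\le\kappa$ there is a unique quasiconformal homeomorphism $w$ of $\hat\C$ that fixes $0,1,\infty$ and satisfies $w_{\bar z}=\nu w_z$. These maps and their inverses form compact families under uniform convergence. If such coefficients converge almost everywhere, the corresponding maps converge uniformly.
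\end{thm}

Suppose that $\nu$, with $|\nu|\le\kappa$, is given only on $\Omega_\bD$. The images of $\Omega_\bD$ under the group generated by the reflections in the circles $\partial D_j$ fill the sphere up to a null set. Extend the conformal structure defined by $\nu$ so that it is invariant under this group, and let $w[\bD,\nu]$ be the resulting map. It has the following properties.
\begin{itemize}
\item[(W1)] $w(\bD)\in\mathcal C$. Indeed, $w$ conjugates the reflection in $\partial D_j$ to an anticonformal involution with fixed set $w(\partial D_j)$, so this set is a circle.
\item[(W2)] If $\bD_m\to\bD$ and $\nu_m\to\nu$ almost everywhere on $\Omega_\bD$, then $w[\bD_m,\nu_m]\to w[\bD,\nu]$ uniformly, because the extended coefficients converge almost everywhere.
\item[(W3)] Given $\bD_0$, the tuples $\bD$ with $w[\bD,\nu](\bD)=\bD_0$ for some such $\nu$ lie in a compact subset of $\mathcal C$. Indeed, $\bD=w^{-1}(\bD_0)$, and $w^{-1}$ belongs to a compact family of homeomorphisms.
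\end{itemize}

\subsection{Null polynomials}

Identify $\R^8$ with the octonions \cite{B}. They satisfy $|xy|=|x||y|$ and $\operatorname{Re}(x\bar y)=\langle x,y\rangle$. They have an orthonormal basis $(e_\chi)$, indexed by $\chi\in\mathbb F_2^3$, with $e_0=1$ and $e_\chi e_{\chi'}=\pm e_{\chi+\chi'}$. Hence $G=\mathbb F_2^3$ acts by the automorphisms $g\,e_\chi=(-1)^{g\cdot\chi}e_\chi$. The space $\R^7$ of imaginary octonions is the sum of the seven nontrivial characters of $G$.

\begin{defn}
Let $\mathcal Z$ be the set of polynomials $v:\C\to\C^8$ of degree at most $N$ whose coefficient vector has unit length and which satisfy $v_1^2+\dots+v_8^2\equiv0$.
\end{defn}

The group $G$ acts on $\mathcal Z$. We regard polynomials of degree at most $N$ as sections of $\mathcal O(N)$ over $\hat\C$, so that the constructions below commute with M\"obius changes of the coordinate. The measure
\[
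\omega_v=\Delta\log|v|^2
\]
is nonnegative and has total mass $4\pi N$ on $\hat\C$. It has atoms at the finitely many zeros of $v$. Away from them it has a smooth density $\rho_v$, and it is the area measure of
\[
g_v=\rho_v|dz|^2=\frac{4|(v')^\perp|^2}{|v|^2}\,|dz|^2 ,
\]
where $\perp$ denotes the Hermitian projection orthogonal to $v$.

Write $v=x+iy$ with $x,y$ real. The null condition says that $|x|=|y|$ and $\langle x,y\rangle=0$. Therefore
\[
n_v=\frac{2\operatorname{Im}(x\bar y)}{|v|^2}
\]
takes values in $\Sp^6\subset\R^7$, where the bar and $\operatorname{Im}$ are octonionic. This is the classical twistor projection of the quadric onto $\Sp^6$.

\begin{lemma}\label{lip}
The map $n_v$ extends smoothly to $\hat\C$. It satisfies $n_{gv}=g\,n_v$ for $g\in G$, and $|dn_v|^2\le g_v$ as quadratic forms.
\end{lemma}

\begin{proof}
Equivariance is clear. For a unit vector $e\in\R^7$, the expression $2\langle x\bar y,e\rangle$ is bilinear and skew in $(x,y)$, and its modulus is at most $|x|^2+|y|^2$. So it equals $\langle Tv,v\rangle$ for a Hermitian matrix $T$ of norm at most $1$. In particular $n_v$ depends only on $[v]\in\C P^7$, which extends holomorphically across the zeros of $v$. Moreover
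\[
|d\langle n_v,e\rangle|=\frac{2|\operatorname{Re}\langle Tv,(dv)^\perp\rangle|}{|v|^2}\le\frac{2|(dv)^\perp|}{|v|}.\qedhere
\]
\end{proof}

The next lemma is a case of a theorem of Hamm \cite{Ha}. We include the proof, which follows Milnor \cite[\S5]{M}.

\begin{lemma}\label{conn}
The space $\mathcal Z$ is $(6N+5)$-connected.
\end{lemma}

\begin{proof}
The space $\mathcal Z$ is cut out of the unit sphere of $\C^{8N+8}$ by $2N+1$ complex quadratic forms $Q_i$. Let $v$ be a critical point of $\varphi=\sum|Q_i|^2$ on the sphere, with $\varphi(v)>0$. The common kernel of the $dQ_i(v)$ has complex dimension at least $6N+7$. It is tangent to the sphere, because $\nabla\varphi(v)=4\varphi(v)v$. On this kernel, half the Hessian of $\varphi$ on the sphere equals
\[
2\operatorname{Re}\sum\overline{Q_i(v)}\,Q_i(h)-2\varphi(v)|h|^2 .
\]
The first term changes sign under $h\mapsto ih$, so the index is at least $6N+7$. This bound survives a small perturbation to a Morse function. Thus, for a small regular value $\delta>0$, the sphere is obtained from $\{\varphi\le\delta\}$ by attaching cells of dimension at least $6N+7$. Hence $\{\varphi\le\delta\}$ is $(6N+5)$-connected. Finally, the real algebraic set $\mathcal Z$ is a retract of $\{\varphi\le\delta\}$ when $\delta$ is small.
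\end{proof}

We combine this with a Borsuk--Ulam argument for products of spheres, of the kind developed in \cite{FH}. This is the only place where the value \eqref{N} of $N$ is used.

\begin{prop}\label{BU}
Let $\bD_0\in\mathcal C$. Let $\mathcal K:\mathcal Z\times\mathcal C\times[0,1]\to\mathcal C$ be continuous and $G$-invariant, with $\mathcal K(v,\bD,0)=\bD$ and with $\mathcal K^{-1}(\bD_0)$ compact. Let $\mathcal F:\mathcal Z\times\mathcal C\to(\R^7)^k$ be continuous and $G$-equivariant. Then some pair $(v,\bD)$ satisfies $\mathcal F(v,\bD)=0$ and $\mathcal K(v,\bD,1)=\bD_0$.
\end{prop}

\begin{proof}
Let $G$ act freely on $M=\Sp^{4k}\times\Sp^{2k}\times\Sp^k$ by the three antipodal maps. By \eqref{N} we have $\dim M=7k\le6N+6$. So Lemma \ref{conn} allows us to build an equivariant map $M\to\mathcal Z$ cell by cell. We compose $\mathcal F$ and $\mathcal K$ with it.

Let $B=M/G$, and let $\mathcal E=M\times_G(\R^7)^k$, a vector bundle of rank $7k$ over $B$. Its top Stiefel--Whitney class is
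\[
\prod_{\chi\ne0}(\chi_1x_1+\chi_2x_2+\chi_3x_3)^k\ \in\ \mathbb F_2[x_1,x_2,x_3]/(x_1^{4k+1},x_2^{2k+1},x_3^{k+1}).
\]
The lexicographically leading monomial of this product is $x_1^{4k}x_2^{2k}x_3^k$, so the class is nonzero.

Consider the maps $(\mathcal F,\mathcal K(\cdot,\cdot,\lambda)):B\times\mathcal C\to\mathcal E\times\mathcal C$. The product of the zero section with $\{\bD_0\}$ has codimension $\dim(B\times\mathcal C)$, and its preimages stay in a fixed compact set. The intersection number modulo $2$ is therefore defined and independent of $\lambda$. For $\lambda=0$ it equals $w_{7k}(\mathcal E)[B]=1$. So the preimage is nonempty for $\lambda=1$.
\end{proof}

\subsection{Rational disks in the ball}

Let $v\in\mathcal Z$, let $D$ be a closed round disk, and let $U=\hat\C\setminus D$. By the Fej\'er--Riesz theorem there is a scalar polynomial $S$ of degree at most $N$, without zeros in $U$, such that $|S|=|v|$ on $\partial U$. It is unique up to a unimodular factor. Put
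\[
V=v/S,\qquad s=s_{v,D}=\begin{cases}|V|^2&\text{on }U,\\ 1&\text{on }D.\end{cases}
\]
Zeros of $S$ on $\partial U$ cancel against zeros of $v$. Thus $V$ is holomorphic near $\overline U$, we have $|V|=1$ on $\partial U$, and $0\le s\le1$.

By Hurwitz's theorem and uniqueness, $S$ depends continuously on $(v,D)$, up to its phase. Hence $s_{v,D}(z)$ is jointly continuous in $(v,D,z)$ wherever $v(z)\neq0$. For $z\in U$, the quantities $s$, $ds$ and $|dV|^2$ are also jointly continuous.

We need to know that $\omega_v$ cannot put much mass next to $D$ unless it also puts mass in $D$. The following estimate was suggested by Spijker's lemma on the length of rational images of circles (see \cite{WT}). Its proof extends the argument for Rogosinski's coefficient inequality \cite{R}.

\begin{prop}\label{area}
For $0<t\le1$,
\[
\omega_v(\{s<t\})\ \ge\ 4\pi N-\frac{\omega_v(D)}t ,
\]
with equality for $t=1$.
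\end{prop}

\begin{proof}
If $V$ is constant, then $\omega_v(D)=4\pi N$ and the claim is trivial. Otherwise $U=\{s<1\}$, which gives the equality. We may assume that $U=\D$ and, by continuity from the left, that $t<1$ is a regular value of $s$. Put $\mathsf a(t)=\frac1\pi\int_{\{s<t\}}|V'|^2$. Green's formula, applied to $\log s$ and to $s$, gives
\begin{equation}\label{green}
\omega_v(\{s<t\})=\int_{\{s=t\}}|\nabla\log s|=\frac{4\pi\,\mathsf a(t)}t ,
\end{equation}
and likewise $4\pi N-\omega_v(D)=4\pi\mathsf a(1)$. So we must show that
\begin{equation}\label{shell}\mathsf a(t)\ge\mathsf a(1)-N(1-t).
\end{equation}

Cancel the common zeros of $v$ and $S$ on $\partial\D$ and rescale both, so that $S=\prod_{i=1}^N(1-\bar z_iz)$ with $z_i\in\D$. The $z_i$ may be zero or repeated. Let $O$ be either $\D$ or a component of $\{s<t\}$. By the maximum principle $O$ is a Jordan domain with analytic boundary, and $|V|^2$ has a constant value $t_O$ on $\partial O$. For $z_i\in O$, define
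\[
I_i(O)=\inf\int_{\partial O}|g|^2\,d\mathrm{hm}_{z_i},
\]
where $\mathrm{hm}_{z_i}$ is harmonic measure in $O$. The infimum is over all $g$ in the Hardy space $H^2(O;\C^8)$ that agree with $V$, counting multiplicity, at those of $z_i,z_{i+1},\dots,z_N$ that lie in $O$. Since $|g|^2$ is subharmonic,
\begin{equation}\label{mono}
I_i(O)\le I_i(\D),\qquad |V(z_i)|^2\le I_i(\D).
\end{equation}
We claim that
\begin{equation}\label{claim}
\frac1\pi\int_O|V'|^2\ \ge\ \sum_{z_i\in O}\bigl(t_O-I_i(O)\bigr),\qquad\text{with equality for }O=\D .
\end{equation}

Both sides are conformally invariant. So we map $O$ onto the unit disk and relabel the points in $O$, in order, as $z_1,\dots,z_m$. Let $\beta_i$ be the Blaschke factor and $k_i$ the normalized Szeg\H{o} kernel at $z_i$, and let $\beta=\beta_1\cdots\beta_m$. The functions $h_i=\beta_1\cdots\beta_{i-1}k_i$ form an orthonormal basis of $K=H^2\ominus\beta H^2$. Denote by $P_+$ and $P_K$ the orthogonal projections of $L^2(\partial\D,d\theta/2\pi)$ onto $H^2$ and $K$, acting componentwise on vectors.

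A computation in the basis $(z^l)$ shows that the Hankel operator $h\mapsto(1-P_+)(\overline Vh)$ on $H^2$ has squared Hilbert--Schmidt norm $\sum_l l|\hat V(l)|^2=\frac1\pi\int|V'|^2$. Restricting this operator to $K$ gives
\begin{equation}\label{hank}
\frac1\pi\int|V'|^2\ge\sum_{i=1}^m\bigl(t_O-\|P_+(\overline Vh_i)\|^2\bigr).
\end{equation}
Each component of $h\mapsto P_+(\overline Vh)$ preserves $K$, and its adjoint on $K$ is the corresponding component of $h\mapsto P_K(Vh)$. Hence $\sum_i\|P_+(\overline Vh_i)\|^2=\sum_i\|P_K(Vh_i)\|^2$. Since $|k_i|^2$ is the Poisson kernel at $z_i$,
\[
\|P_K(Vh_i)\|^2=\dist^2\bigl(Vk_i,\ \beta_i\cdots\beta_mH^2\bigr)=I_i(O).
\]
This proves the inequality in \eqref{claim}. For $O=\D$, the function $\overline V\beta=z^N\bar v/S$ on the circle extends holomorphically to the disk. So the Hankel operator vanishes on $\beta H^2$, and \eqref{hank} is an equality.

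Now sum \eqref{claim} over the components of $\{s<t\}$ and use \eqref{mono}. If $z_i$ lies in none of them, then $t-I_i(\D)\le0$. Therefore
\[
\mathsf a(t)\ge\sum_{i=1}^N\bigl(t-I_i(\D)\bigr)=\mathsf a(1)-N(1-t),
\]
which is \eqref{shell}.
\end{proof}

\section{The normalized eigenvalues}

We first describe the surface from which $\Phi$ arises, and use its profile to build test functions on a general surface of genus zero. We then specialize to planar domains.

\subsection{A catenoid tangent to the sphere}\label{cat}

Fix $p\in(0,1)$, and set
\[
a=\artanh p,\qquad\gamma=\frac1p-a=t_p+\sinh t_p\cosh t_p,\qquad c=\sech^2t_p .
\]
Since $\gamma>-a$, we have $t_p>-a$. Consider the arc of catenary
\begin{equation}\label{arc}
(r,\zeta)=c\,(\cosh\tau,\ \tau+\gamma),\qquad -t_p\le\tau\le a .
\end{equation}
It starts at $(\sech t_p,\tanh t_p)$, where it is tangent to the unit circle. The function $u=r^2+\zeta^2$ is strictly convex in $\tau$, so it increases from $1$ to a final value that we call $R(p)^2$.

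The function $\cosh\tau-(\tau+\gamma)\sinh\tau$ is positive at $-t_p$ and zero at $a$. Its derivative $-(\tau+\gamma)\cosh\tau$ can only change sign from positive to negative, so the function is positive on $[-t_p,a)$. This means that the polar angle $\vartheta$, measured from the positive $\zeta$-axis, strictly decreases along the arc, and that the final tangent is radial. At the final point $\sin\vartheta=\tanh a=p$.

We may thus use $\vartheta$, or $y=\sin^2(\vartheta/2)$, as a parameter. Then $y$ ranges over an interval $[y_*,y_1]\subset(0,1)$, where $y_*$ corresponds to the final point and $y_1=\Phi(p)/4$ to the point of tangency.

Let $\psi\in[0,\pi/2]$ be the angle between the arc and the circles centered at the origin. It equals $0$ at $y_1$ and $\pi/2$ at $y_*$. The unit tangent $(\tanh\tau,\sech\tau)$ has polar angle $\vartheta+\psi-\pi/2$, whose $\tau$-derivative is $\sech\tau=\sin(\vartheta+\psi)$. Also $d\vartheta/d\tau=-\sin\vartheta\cos\psi$. Hence
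\begin{equation}\label{ode}
\vartheta+\psi<\pi,\qquad\frac{du}{d\vartheta}=-2u\tan\psi,\qquad\frac{d\psi}{d\vartheta}=-2-\tan\psi\cot\vartheta .
\end{equation}
Define
\[
E=u\cos\psi,\qquad H=\tfrac12u\sin\psi\tan\psi,\qquad J=\tfrac14u\sin\psi\sin\vartheta,\qquad A=E+H .
\]
Let a prime denote $d/dy$. From \eqref{ode} we get $E'=\frac{1-2y}{y(1-y)}H$ and $J'=-E-2H$. It follows that
\begin{equation}\label{ids}
\frac H{1-y}=-(J+yE)',\qquad A-\frac{yH}{1-y}=(yE)',\qquad A'+\frac H{1-y}=\frac{(yH)'}y .
\end{equation}
The last expression has a sign. With $T=\tan\psi$, equations \eqref{ode} give
\[
\frac d{d\vartheta}\log(yH)=\tan\frac\vartheta2-T^2\cot\vartheta-4T-\frac4T .
\]
Since $\vartheta<\pi-\psi$, we have $\tan(\vartheta/2)<\cot(\psi/2)\le1+2/T$ and $-\cot\vartheta<1/T$. So the right side is less than $1-3T-2/T<0$, and
\begin{equation}\label{sign}
(yH)'\le0 .
\end{equation}

For a Lipschitz function $f\ge1$, let
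\[
\mathcal J_v(f)=\sqrt{f^4\rho_v^2+f^2\rho_v|\nabla f|^2}\ \ge\ \rho_v
\]
be the area density of the metric $f^2g_v+df^2$.

\begin{prop}\label{excess}
Let $p\in(0,1)$ and $\delta>0$. There is a $C^1$ function $F:[0,1]\to[1,\infty)$ with $F(1)^2\ge R(p)^2-\delta$ such that, for every $v\in\mathcal Z$ and every closed round disk $D$, the function $f=F(s_{v,D})$ satisfies
\[
\int_{\hat\C\setminus D}\bigl(\mathcal J_v(f)-\rho_v\bigr)\ \le\ \omega_v(D)+\pi N\bigl(pR(p)^2-\Phi(p)+\delta\bigr).
\]
\end{prop}

\begin{proof}
Extend $u$ by $u(y)=1$ for $y\ge y_1$. The extension is $C^1$ on $(y_*,\infty)$. Take $y_0\in(y_*,y_1)$ and put $F(s)^2=u(y_0/s)$, with $F(0)=1$. We regard $y=y_0/s$ as a function on $\hat\C\setminus D$.

The integrand vanishes where $y\ge y_1$. Elsewhere we have $u'=-2u\tan\psi/\sqrt{y(1-y)}$, and the arithmetic-geometric mean inequality gives
\[
\mathcal J_v(f)\le\frac{u}{2\cos\psi}\,\rho_v+\frac{\cos\psi}{2u}\Bigl(u^2\rho_v+\frac{u'^2}4|\nabla y|^2\Bigr)=A\rho_v+\frac{H}{y(1-y)}|\nabla y|^2 .
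\]
Let $m(y)=\omega_v(\{s<y_0/y\})/4\pi$, a continuous nonincreasing function on $[y_0,y_1]$. By the coarea formula and the first equality in \eqref{green},
\[
\frac1{4\pi}\int\bigl(\mathcal J_v(f)-\rho_v\bigr)\le-\int_{y_0}^{y_1}(A-1)\,dm+\int_{y_0}^{y_1}\frac{H}{1-y}\,m\,dy .
\]
Put $\alpha=\omega_v(D)/4\pi$. By Proposition \ref{area}, we can write $m(y)=N-\alpha y/y_0+e(y)$ with $e\ge0$ and $e(y_0)=0$. Substitute this and integrate the term with $de$ by parts, using $A(y_1)=1$. The right side becomes
\[
N\int_{y_0}^{y_1}\frac{H}{1-y}\,dy+\frac\alpha{y_0}\int_{y_0}^{y_1}\Bigl(A-1-\frac{yH}{1-y}\Bigr)dy+\int_{y_0}^{y_1}\Bigl(A'+\frac H{1-y}\Bigr)e\,dy .
\]
We evaluate these terms with \eqref{ids}, using $E(y_1)=1$ and $J(y_1)=0$. The first equals $N\bigl(J(y_0)+y_0E(y_0)-y_1\bigr)$. The second equals $\alpha(1-E(y_0))\le\alpha$. The third is nonpositive by \eqref{sign}.

As $y_0\to y_*$ we have $u(y_0)\to R(p)^2$, $E(y_0)\to0$ and $J(y_0)\to pR(p)^2/4$. It therefore suffices to take $y_0$ close to $y_*$.
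\end{proof}

\subsection{Surfaces of genus zero}

Let $\Sigma$ be as in Theorem \ref{koebe}, with boundary lengths $L_1,\dots,L_b$. Identify it conformally with $\overline\Omega_{\bD_0}$, and let $\mu$ be its boundary measure. Put $p_j=\sigma_k(\Sigma)L_j/(2\pi N)$.

Fix $q_1,\dots,q_b\in(0,1)$ and $\delta,\eta\in(0,1)$. Let $F_j$ be the function given by Proposition \ref{excess} for $q_j$ and $\delta$. For $(v,\bD)\in\mathcal Z\times\mathcal C$, define on $\hat\C$
\[
f_j=F_j(s_{v,D_j}),\qquad f=\max_jf_j,\qquad X=f\,n_v .
\]
Let $V_j$ be the map $v/S$ associated with $D_j$, and let $g_{\Sp^2}$ be the round metric. On $\Omega_\bD$ consider the metrics
\[
g_1=g_{\Sp^2}+\sum_j|dV_j|^2,\qquad h=f^2g_v+df^2+\eta\,g_1 .
\]
Lemma \ref{lip} gives $|dX|^2\le h$. In what follows, $C$ denotes constants that do not depend on $v$, $\bD$ or $\eta$.

\medskip\noindent\emph{The area of $h$.}
We have $df^2\le Cg_1$. Also $g_1$ has area at most $4\pi+b\pi N$, because $\int|V_j'|^2=\omega_v(\hat\C\setminus D_j)/4$. So the term $\eta g_1$ adds at most $C\sqrt\eta$ to the area of $h$. At almost every point $(f,df)=(f_j,df_j)$ for some $j$, and hence
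\[
\mathcal J_v(f)\le\rho_v+\sum_j\bigl(\mathcal J_v(f_j)-\rho_v\bigr).
\]
Moreover $\int_{\Omega_\bD}\rho_v\le4\pi N-\sum_j\omega_v(D_j)$. When we apply Proposition \ref{excess}, the masses of the disks cancel, and
\begin{equation}\label{areah}
\operatorname{Area}(\Omega_\bD,h)\le\pi N\Bigl(4+\sum_j\bigl(q_jR(q_j)^2-\Phi(q_j)+\delta\bigr)\Bigr)+C\sqrt\eta .
\end{equation}

\medskip\noindent\emph{The choice of $(v,\bD)$.}
Let $\nu$ be the Beltrami coefficient of $h$. The metrics $g_v$ and $g_1$ are conformal and $df^2\le Cg_1$, so $|\nu|\le\kappa$ for some $\kappa<1$ that does not depend on $(v,\bD)$.

Along a convergent sequence of pairs $(v,\bD)$, the coefficients $\nu$ converge almost everywhere. To see this, note that each $f_j$ and $df_j$ converges pointwise, and that at almost every point all the limit functions $f_j$ attaining the maximum have the same differential.

Put
\[
w_\lambda=w[\bD,\lambda\nu],\qquad\mathcal K(v,\bD,\lambda)=w_\lambda(\bD),\qquad\mathcal F(v,\bD)=\Bigl(\int (X\circ w_1^{-1})\,\phi_i\,d\mu\Bigr)_{0\le i<k}.
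\]
The action of $G$ leaves $|v|$, $f$ and $h$ unchanged. So $\mathcal K$ is invariant and $\mathcal F$ is equivariant. The other hypotheses on $\mathcal K$ in Proposition \ref{BU} follow from (W1)--(W3). The map $X$ is uniformly bounded, and it is jointly continuous in $(v,\bD,z)$ wherever $v(z)\ne0$. Since $\mu$ has no atoms, $\mathcal F$ is continuous by dominated convergence.

Proposition \ref{BU} now gives a pair $(v,\bD)$ with $w_1(\bD)=\bD_0$ and $\mathcal F(v,\bD)=0$.

\medskip\noindent\emph{The Rayleigh quotient.}
For this pair, let $Y=X\circ w_1^{-1}$. It is continuous, it belongs to $H^1(\Sigma;\R^7)$, and its components are admissible in \eqref{ray}. The map $w_1^{-1}$ is almost everywhere conformal from $\Sigma$ to $(\Omega_\bD,h)$, and $|dX|^2\le h$. So $Y$ has Dirichlet energy at most $2\operatorname{Area}(\Omega_\bD,h)$. On the $j$-th boundary curve, $|Y|^2\ge F_j(1)^2\ge R(q_j)^2-\delta$. Summing \eqref{ray} over the components of $Y$ gives
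\[
2\pi N\sum_jp_j\bigl(R(q_j)^2-\delta\bigr)\le2\operatorname{Area}(\Omega_\bD,h).
\]
Insert \eqref{areah}, let $\eta\to0$, and then let $\delta\to0$. We obtain
\begin{equation}\label{linear}
\sum_{j=1}^b\Bigl(\Phi(q_j)+R(q_j)^2(p_j-q_j)\Bigr)\le4\qquad\text{for all }q_1,\dots,q_b\in(0,1).
\end{equation}
Let $q_j$ increase to $\min(p_j,1)$. Since $R\ge1$, this yields
\[
\sum_j\Bigl(\Phi(\min(p_j,1))+(p_j-1)_+\Bigr)\le4 .
\]
As $\Phi(1)=4$, no $p_j$ exceeds $1$. We have established the following theorem.

\begin{thm}\label{main}
Let $\Sigma$ be a compact, connected, orientable Riemannian surface of genus zero, with smooth boundary curves of lengths $L_1,\dots,L_b$. Let $k\ge1$ and $N=k+\lfloor(k-1)/6\rfloor$. Then $\sigma_k(\Sigma)L_j\le2\pi N$ for each $j$, and
\[
\sum_{j=1}^b\Phi\left(\frac{\sigma_k(\Sigma)L_j}{2\pi N}\right)\le4 .
\]
\end{thm}

Letting all the $q_j$ in \eqref{linear} be equal and increase to the mean of the $p_j$, we also get a bound in terms of the total length.

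\begin{corr}\label{total}
Under the same assumptions, $\sigma_k(\Sigma)|\partial\Sigma|\le2\pi N\,b\,\Phi^{-1}(4/b)$.
\end{corr}

For $k=1$ and $b=1$ this is Weinstock's inequality. For $k=1$ and $b=2$ it is the sharp inequality of Fraser and Schoen \cite{FS16}, because $\Phi^{-1}(2)$ solves $\artanh p=1/p$. Neither result was used in the proof.

\subsection{The case of many holes}

For the lower bounds we imitate measures by boundaries. Let $O$ be a round disk or a concentric annulus, and let $\mu=\varrho\,ds+W\,dx$. We assume that $\varrho>0$ is smooth on $\partial O$, and that $W\ge0$ is bounded with compact support in $O$. Let $0=\lambda_0(\mu)<\lambda_1(\mu)\le\cdots$ be the min-max values of $\int_O|\nabla u|^2/\int u^2d\mu$ on $H^1(O)$.

The next lemma is a one-sided version of the homogenization results in \cite{BN,GHL,GKL}. We prove the form that we need.

\begin{lemma}\label{hom}
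Suppose that on each circle of $\partial O$ either $\varrho\equiv1$ or $\varrho>1$. Then there are smooth domains $O_m$ with $\liminf\sigma_k(O_m)\ge\lambda_k(\mu)$, obtained from $O$ as follows. The circles with $\varrho\equiv1$ are kept. Each other circle $\Gamma$ is replaced by a Jordan curve of length $\mu(\Gamma)$. Finitely many disks of total perimeter $\int W$ are removed.
\end{lemma}

\begin{proof}
On a circle of radius $r$ where $\varrho>1$, define a smooth function $\xi>0$ by
\[
\frac1{2\pi}\int_0^{2\pi}\sqrt{1+\xi(\theta)^2\cos^2t}\,dt=\varrho(\theta).
\]
Move this circle radially, away from $O$, by $c_m\,r\,\xi(\theta)(1+\sin m\theta)/m$. The factor $c_m\to1$ is chosen so that the new length is exactly $\mu(\Gamma)$. The new arclength densities are bounded and converge weakly to $\varrho$. The enlarged domains are images of $O$ under uniformly bi-Lipschitz maps $\Psi_m$, which are radial and equal the identity outside collars of width $O(1/m)$.

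Next take a square grid of side $1/m$. From each square $Q$ remove the concentric disk $B_Q$ of perimeter $\int_QW$, omitting it if this integral is zero. Its radius is $O(m^{-2})$. For large $m$ this defines $O_m$.

Suppose that $u_m$ has bounded energy on $O_m$ and bounded norm in $L^2(\partial O_m)$. Extend it harmonically into each $B_Q$. The energy in $B_Q$ is at most a constant times the energy in $2B_Q\setminus B_Q$. Hence a subsequence of $u_m\circ\Psi_m$ converges to some $u$, weakly in $H^1(O)$ and strongly in $L^2(O)$ and $L^2(\partial O)$. The total area of the collars and disks tends to zero, so
\[
\int_O|\nabla u|^2\le\liminf\int_{O_m}|\nabla u_m|^2 .
\]
Let $\bar u_Q$ be the mean of $u_m$ on $Q$. Integration along rays and the Poincar\'e inequality give
\[
\int_{\partial B_Q}|u_m-\bar u_Q|^2\le\frac Cm\int_Q|\nabla u_m|^2 .
\]
Since $\sum_Q|\partial B_Q|\,\bar u_Q^2\to\int Wu^2$, it follows that $\int_{\partial O_m}u_m^2\to\int u^2d\mu$.

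Apply this to the first $k+1$ orthonormal eigenfunctions of $O_m$ and to their linear combinations, along a subsequence that realizes $\liminf\sigma_k(O_m)$, which we may assume finite. The limits span a space of dimension $k+1$ on which the Rayleigh quotient of $\mu$ is at most $\liminf\sigma_k(O_m)$.
\end{proof}

We now turn the catenary \eqref{arc} into a measure on $\D$. On the half-cylinder $\{t\le2t_p+a\}$ define $Z=(r(t)e^{i\theta},\zeta(t))$ as follows. For $t\le t_p$ let $(r,\zeta)=(\sech t,\tanh t)$. For $t\ge t_p$ use \eqref{arc} with $\tau=t-2t_p$. The image is a spherical cap continued by a catenoid. The map $Z$ is $C^1$, and
\[
-\Delta Z=2\sech^2t\;\mathbf 1_{\{t<t_p\}}\,Z,\qquad\partial_tZ=pZ\ \text{ at }t=2t_p+a .
\]
Identify the half-cylinder conformally with the punctured unit disk. Then the components of $Z$ are eigenfunctions, with eigenvalue $1$, of a rotationally invariant measure
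\begin{equation}\label{mup}
\mu_p=p\,ds+W_p\,dx,\qquad\int_\D W_p=4\pi(1+\tanh t_p)=2\pi\bigl(4-\Phi(p)\bigr).
\end{equation}
Separate variables. Since $r>0$, the lowest eigenvalue with angular frequency one is $1$, and higher frequencies give larger eigenvalues. The radial eigenfunction $\zeta$ increases from $-1$ to $c/p$, so it has exactly one zero. By Sturm's theorem it is the first nonconstant radial eigenfunction. Hence $\lambda_1(\mu_p)=1$.

For higher eigenvalues we use $k$ copies of this measure. Choose automorphisms $M_{1,m},\dots,M_{k,m}$ of $\D$ that converge locally uniformly, as $m\to\infty$, to $k$ distinct points of $\partial\D$. Put $\mu^m=\sum_i(M_{i,m})_*\mu_p$. We claim that
\begin{equation}\label{copies}
\liminf_{m\to\infty}\lambda_k(\mu^m)\ge1 .
\end{equation}
Let $u_m$ have unit energy, and suppose that each of the $k$ functions $u_m\circ M_{i,m}$ has mean zero for $\mu_p$. Along a subsequence, these functions converge weakly in $H^1(\D)$ and strongly in $L^2(\mu_p)$ to limits $u^i$. The $k$ images of any compact subset of $\D$ are eventually disjoint, so $\sum_i\int|\nabla u^i|^2\le1$. Since $\lambda_1(\mu_p)=1$,
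\[
\lim\int u_m^2\,d\mu^m=\sum_i\int(u^i)^2d\mu_p\le1 .
\]
Only $k$ linear conditions were imposed on $u_m$, so the max-min principle gives \eqref{copies}.

\begin{thm}\label{many}
Let $\epsilon>0$, and let $P=P(\epsilon)\in(0,1)$ be the unique solution of $\Phi(P)+\epsilon P=4$. Let $\mathcal A_\epsilon$ be the class of smooth, bounded, connected planar domains whose outer boundary has length $2\pi$ and whose holes have total perimeter $2\pi\epsilon$. Then
\[
\sup_{\Omega\in\mathcal A_\epsilon}\sigma_k(\Omega)=kP(\epsilon)\qquad\text{for }1\le k\le6,
\]
and these suprema are not attained. For $k=1$ the supremum is unchanged if the outer boundary is required to be the unit circle. For $k\ge7$ the supremum lies between $kP(\epsilon)$ and $N(k)P(\epsilon)$.
\end{thm}

\begin{proof}
In terms of $\Phi=\Phi(p)$, equation \eqref{Phi} reads
\[
\frac1p-\artanh p=\frac1\Phi-\frac1{4-\Phi}+\frac12\log\frac{4-\Phi}\Phi .
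\]
If $\Phi\le p<1$, the right side would be at least $\frac1p-\frac13+\frac12\log3>\frac1p$, which is impossible. So $\Phi(p)>p$ on $(0,1]$.

Let $\Omega\in\mathcal A_\epsilon$ and $p=\sigma_k(\Omega)/N$. Apply Theorem \ref{main}, and use the inequality just proved on each hole. We get $\Phi(p)+\epsilon p<4$, and thus $\sigma_k(\Omega)<NP$.

By \eqref{mup}, the measure $\mu_P/P$ has boundary density $1$ and interior mass $2\pi\epsilon$. Its first eigenvalue is $P$. Lemma \ref{hom} gives the lower bound for $k=1$, with a circular outer boundary.

For general $k$, take $p=P$ and consider $\mu^m/(kP)$. It has boundary mass $2\pi$ and interior mass $2\pi\epsilon$. By \eqref{copies}, its $k$-th eigenvalue is at least $kP-o(1)$. Push it forward by a dilation onto a disk so small that its boundary density exceeds $1$. This changes neither the masses nor the eigenvalues, and Lemma \ref{hom} completes the proof.
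\end{proof}

\subsection{The annulus case}

We return to domains with one hole. The map $t\mapsto t+\sinh t\cosh t$ is odd and increasing. So, for $p,q\in(0,1)$,
\begin{equation}\label{two}
\Phi(p)+\Phi(q)\le4\iff t_p+t_q\ge0\iff\artanh p+\artanh q\le\frac1p+\frac1q .
\end{equation}
Given $\epsilon>0$, let $p=p(\epsilon)$ be the unique root in $(0,\min(1,1/\epsilon))$ of
\begin{equation}\label{root}
\artanh p+\artanh\epsilon p=\frac1p+\frac1{\epsilon p}.
\end{equation}
By Theorem \ref{main} and \eqref{two}, every Riemannian annulus with boundary lengths $2\pi$ and $2\pi\epsilon$ has $\sigma_1\le p(\epsilon)$.

Let $T$ be the common value of the two sides of \eqref{root}. On $O=\{e^{-T}<|z|<1\}$ take $W=0$, with $\varrho=1$ on the outer circle and $\varrho=\epsilon e^T$ on the inner one. In the coordinates $z=e^{-t+i\theta}$, the functions
\[
1-pt,\qquad\cosh(t-\artanh p)\,e^{\pm i\theta}
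\]
are eigenfunctions with eigenvalue $p$. Separation of variables shows, as before, that $\lambda_1=p$. These functions parametrize the catenoid pieces found by Fraser and Schoen \cite[\S3]{FS11}, which meet two concentric spheres orthogonally (see also \cite{MM}). Since $\epsilon e^T>\epsilon T>1$, Lemma \ref{hom} applies. It produces unit disks with one hole of perimeter $2\pi\epsilon$ whose first eigenvalues tend to $p(\epsilon)$.

Finally, let $\epsilon<1$. The concentric annulus $\{\epsilon<|z|<1\}$ has the eigenfunction $\cosh(t-\artanh\sigma)\cos\theta$, whose eigenvalue $\sigma$ satisfies
\[
\artanh\sigma+\artanh\epsilon\sigma=\log(1/\epsilon)<T .
\]
Hence $\sigma<p(\epsilon)$. Together these facts give the following result.

\begin{thm}\label{one}
Let $\epsilon>0$. Every smooth Riemannian annulus with boundary lengths $2\pi$ and $2\pi\epsilon$ satisfies $\sigma_1\le p(\epsilon)$, where $p(\epsilon)$ is given by \eqref{root}. Moreover,
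\[
\sup_K\,\sigma_1(\D\setminus\overline K)=p(\epsilon),
\]
where $K$ ranges over the smooth Jordan domains with $\overline K\subset\D$ and $|\partial K|=2\pi\epsilon$. For every $\epsilon\in(0,1)$, the concentric round hole gives a strictly smaller value.
\end{thm}

\section{Numerical Values and Discussion}

\subsection{Comparison with concentric annuli}

Table \ref{tab} lists approximate values of the normalized eigenvalue $2\pi(1+\epsilon)\sigma_1$. The values for concentric annuli are rounded from \cite{RQ}. The others come from solving the scalar equations in Theorems \ref{many} and \ref{one}. For $2\le k\le6$, the supremum of $2\pi(1+\epsilon)\sigma_k$ with many holes is $k$ times the last column. No proof depends on these numbers.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$\epsilon$ & Concentric annulus & Supremum, one hole & Supremum, many holes\\
\hline
$0.08$ & $6.685$ & $6.786$ & $6.786$\\
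$0.146721$ & $6.806$ & $7.205$ & $7.205$\\
$0.3$ & $6.133$ & $8.163$ & $8.168$\\
$1$ & -- & $10.475$ & $12.304$\\
\hline
\end{tabular}
\caption{The first normalized eigenvalue for outer perimeter $2\pi$ and inner perimeter $2\pi\epsilon$.}
\label{tab}
\end{table}

When $\epsilon$ is small, a single hole does almost as well as many. We have $P(\epsilon)\to1$ as $\epsilon\to0$, and $\epsilon P(\epsilon)\to4$ as $\epsilon\to\infty$. So for $k\le6$ the normalized supremum $2\pi k(1+\epsilon)P(\epsilon)$ runs from $2\pi k$ to $8\pi k$.

\subsection{Discussion}

The area estimates hold in every degree, and the lower bound in Theorem \ref{many} holds for every $k$. The restriction $k\le6$ comes only from Proposition \ref{BU}. Orthogonality to $k$ eigenfunctions imposes $7k$ conditions, while Lemma \ref{conn} lets us meet $6N+6$ conditions with null polynomials of degree $N$. We expect that the restriction can be removed.

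\begin{conj}
For every $\epsilon>0$ and every $k\ge7$, the supremum of $\sigma_k$ over $\mathcal A_\epsilon$ equals $kP(\epsilon)$.
\end{conj}

By \cite{HPS} and \cite{GKL}, the ratio of this supremum to $kP(\epsilon)$ tends to $1$ both as $\epsilon\to0$ and as $\epsilon\to\infty$. A proof for all $\epsilon$ along the present lines would need an analogue of Proposition \ref{BU} for twistor curves over spheres of higher dimension.

{\small
\begin{thebibliography}{99}
\bibitem{AB} L. Ahlfors and L. Bers, Riemann's mapping theorem for variable metrics, \emph{Ann. of Math.} 72 (1960), 385--404.
\bibitem{AIM} K. Astala, T. Iwaniec and G. Martin, \emph{Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane}, Princeton University Press, 2009.
\bibitem{B} J. Baez, The octonions, \emph{Bull. Amer. Math. Soc.} 39 (2002), 145--205.
\bibitem{BN} D. Bucur and M. Nahon, Stability and instability issues of the Weinstock inequality, \emph{Trans. Amer. Math. Soc.} 374 (2021), 2201--2223.
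\bibitem{FH} E. Fadell and S. Husseini, An ideal-valued cohomological index theory with applications to Borsuk--Ulam and Bourgin--Yang theorems, \emph{Ergodic Theory Dynam. Systems} 8$^*$ (1988), 73--85.
\bibitem{FTY} X.-Q. Fan, L.-F. Tam and C. Yu, Steklov eigenvalues on annulus, arXiv:1310.7686.
\bibitem{FS11} A. Fraser and R. Schoen, The first Steklov eigenvalue, conformal geometry, and minimal surfaces, \emph{Adv. Math.} 226 (2011), 4011--4030.
\bibitem{FS16} A. Fraser and R. Schoen, Sharp eigenvalue bounds and minimal surfaces in the ball, \emph{Invent. Math.} 203 (2016), 823--890.
\bibitem{F} I. Ftouhi, Where to place a spherical obstacle so as to maximize the first nonzero Steklov eigenvalue, \emph{ESAIM Control Optim. Calc. Var.} 28 (2022).
\bibitem{GHL} A. Girouard, A. Henrot and J. Lagac\'e, From Steklov to Neumann via homogenisation, \emph{Arch. Ration. Mech. Anal.} 239 (2021), 981--1023.
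\bibitem{GKL} A. Girouard, M. Karpukhin and J. Lagac\'e, Continuity of eigenvalues and shape optimisation for Laplace and Steklov problems, \emph{Geom. Funct. Anal.} 31 (2021), 513--561.
\bibitem{GP10} A. Girouard and I. Polterovich, On the Hersch--Payne--Schiffer inequalities for Steklov eigenvalues, \emph{Funct. Anal. Appl.} 44 (2010), 106--117.
\bibitem{GP17} A. Girouard and I. Polterovich, Spectral geometry of the Steklov problem, \emph{J. Spectr. Theory} 7 (2017), 321--359.
\bibitem{Ha} H. Hamm, Lokale topologische Eigenschaften komplexer R\"aume, \emph{Math. Ann.} 191 (1971), 235--252.
\bibitem{H} J. Hersch, Quatre propri\'et\'es isop\'erim\'etriques de membranes sph\'eriques homog\`enes, \emph{C. R. Acad. Sci. Paris S\'er. A} 270 (1970), 1645--1648.
\bibitem{HPS} J. Hersch, L. E. Payne and M. M. Schiffer, Some inequalities for Stekloff eigenvalues, \emph{Arch. Ration. Mech. Anal.} 57 (1974), 99--114.
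\bibitem{KL} M. Karpukhin and J. Lagac\'e, Flexibility of Steklov eigenvalues via boundary homogenisation, \emph{Ann. Math. Qu\'e.} 48 (2024).
\bibitem{KNPP} M. Karpukhin, N. Nadirashvili, A. Penskoi and I. Polterovich, An isoperimetric inequality for Laplace eigenvalues on the sphere, \emph{J. Differential Geom.} 118 (2021), 313--333.
\bibitem{K} G. Kokarev, Variational aspects of Laplace eigenvalues on Riemannian surfaces, \emph{Adv. Math.} 258 (2014), 191--239.
\bibitem{MM} T. Ma and V. Medvedev, On free boundary minimal submanifolds with boundary on concentric spheres in Euclidean space, arXiv:2606.23930.
\bibitem{M} J. Milnor, \emph{Singular Points of Complex Hypersurfaces}, Princeton University Press, 1968.
\bibitem{RQ} L. Rodriguez Qui\~nones, A critical domain for the first normalized nontrivial Steklov eigenvalue among planar annular domains, arXiv:1909.02121.
\bibitem{R} W. Rogosinski, On the coefficients of subordinate functions, \emph{Proc. London Math. Soc.} (2) 48 (1943), 48--82.
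\bibitem{WT} E. Wegert and L. N. Trefethen, From the Buffon needle problem to the Kreiss matrix theorem, \emph{Amer. Math. Monthly} 101 (1994), 132--139.
\bibitem{W} R. Weinstock, Inequalities for a classical eigenvalue problem, \emph{J. Rational Mech. Anal.} 3 (1954), 745--753.
\end{thebibliography}}

\end{document}
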